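# Learning Moving Horizon Estimators from Noisy Offline States: A Polynomial-Time Scheme and a Statistical Query Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how accurately the states must be measured offline for a near-optimal state estimator to be learned efficiently. We consider unknown systems of fixed dimension whose transition and output maps are bounded, measurable in the state, and Lipschitz in the input. The noise is Gaussian with known variances, the offline sensor noise does not exceed the signal range, and the offline experiments are independent and distributed like the online run. Let $r$ be the ratio of offline sensor noise to process noise, and let $N$ be the product of horizon length, dynamic range, and inverse accuracy. We give a scheme that attains the optimal mean square error, up to the prescribed accuracy, with $N^{O(1+r^2)}$ experiments and arithmetic operations. It needs neither detectability nor mixing. Conversely, statistical query learners have complexity $N^{\Omega(r)}$, and under the noisy XOR conjecture, polynomial-time learners need $N^{\Omega(r)}$ experiments. With unlimited computation, $N^{O(1)}$ experiments suffice. Hence, in the statistical query model, a polynomial of fixed degree suffices if and only if the sensor noise is at most a constant multiple of the process noise. Finally, a scalar example compares the scheme with regression on the noisy states.

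## I. INTRODUCTION

Moving horizon estimation (MHE) reconstructs the state of a nonlinear system from a window of recent inputs and outputs [2]. Given an accurate model and a detectability property, it is robustly stable [3].

Often, however, no model is available. Wolff, Lopez, and Müller [1], [4] therefore work in two phases. Offline, laboratory hardware provides noisy state measurements, from which Gaussian processes (GPs) learn the dynamics. Online, only inputs and outputs are measured, and the posterior means replace the model. The error bound in [1] contains an offset proportional to the model error.

This offset need not vanish as more data are collected, because the noisy states serve as regression inputs and thereby bias the regression. Correcting the model is expensive: with Gaussian errors in the regression inputs, functions of finite smoothness can be recovered only at a logarithmic rate [5]. This raises two questions. Can the performance of the best model-based estimator be reached efficiently from such data? And how good must the laboratory sensor be?

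Several works address related problems. Direct filtering [6] fits an estimator to data without identifying a model. The filters of [7] are learned from evaluations of the transition and observation densities and are analyzed under a mixing condition. In [8], accurate recurrent estimators are shown to exist for observable deterministic systems. Hidden Markov models are learnable in polynomial time under rank conditions [9], and exact knowledge of the states in hindsight makes partially observed control sample-efficient [10]. For general finite hidden Markov models, optimal output prediction rates are known [11], as are computational lower bounds based on parities [11]–[13]. To our knowledge, the dependence of the complexity on the accuracy of an offline state sensor has not been determined.

The contribution of this work is to show that this dependence is governed by the ratio $r$ of the standard deviations of the sensor noise and the process noise. Under the assumptions of Section II (bounded maps, known Gaussian noise, fixed dimensions, and representative independent experiments), the cost of learning has the following exponents in the problem size $N$.

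| Quantity to be learned | Resource | Exponent of $N$ |
|---|---|---|
| Optimal state estimate | Experiments, with unlimited computation | $O(1)$ |
| Optimal state estimate | Statistical query complexity | $\Omega(r)$ and $O(1+r^2)$ |
| Conditional state distribution | Experiments | $\Theta(r^2)$ for $r\ge1$ |

The last two upper bounds are attained by one scheme, which runs in polynomial time for every fixed $r$. The lower bound in the second row concerns scalar systems that a model-based estimator tracks at the noise level, whereas learners below the stated complexity do asymptotically no better than the constant estimate zero.

The scheme combines stagewise training of filters [14], [15], propagation of errors in relative entropy [16], and simulation–extrapolation [17]. The new point is a concave training problem in which the states appear only as labels, and for which the process noise makes the correction of these labels polynomially stable. The lower bound builds on the parity embeddings of [12], [13]. Its new ingredient is a bit that passes through the process noise but remains hidden from a sensor that measures the full state at every time.

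Section II introduces the setting. Sections III and IV present the scheme and its analysis. Sections V and VI contain the example and the conclusion, and the proofs are given in the Appendix.

## II. PRELIMINARIES AND SETTING

The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$ and the Euclidean norm by $\|\cdot\|$. We write $\phi_s$ for the density of $\mathcal N(0,sI)$, in the dimension of its argument, and set $\phi=\phi_1$. Relative entropy and total variation distance are denoted by $\mathrm{KL}$ and $\mathrm{TV}$. The letter $C$ denotes constants that depend only on the dimensions $n,m,p$.

We consider the system

$$
\begin{aligned}
x(t+1)&=f(x(t),u(t))+w(t),\\
y(t)&=h(x(t),u(t))+v(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^p$, and $u(t)\in\mathbb U\subseteq[-1,1]^m$, where $m=0$ is allowed. In the offline phase only, we also measure
$$\tilde x(t)=x(t)+\varepsilon(t).$$

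The noise vectors are mutually independent and independent of $x(0)$. They are centered Gaussian with known covariances $\sigma_w^2I$, $\sigma_v^2I$, and $\sigma_\varepsilon^2I$, where $\sigma_w,\sigma_v>0$. We rescale states and outputs such that $\sigma_w=\sigma_v=1$. The offline sensor noise then has standard deviation
$$r=\sigma_\varepsilon/\sigma_w .$$

**Assumption 1.** The maps $f$ and $h$ are Borel measurable. For a known $\rho\ge\max\{1,r\}$, each of their components is bounded in absolute value by $\rho$ and is $\rho$-Lipschitz in $u$ with respect to the maximum norm.

Thus, $\rho$ is the dynamic range in units of the noise. No regularity in $x$ is required.

Let $M$ be the horizon length, and let
$$\mathcal I(t)=(u(0),y(0),\dots,u(t-1),y(t-1)).$$
An *experiment* is a record $(\mathcal I(M),\tilde x(0),\dots,\tilde x(M))$.

**Assumption 2.** The initial state has an arbitrary unknown distribution. Each input $u(t)$ is generated from $\mathcal I(t)$ and fresh independent randomness by a possibly unknown policy. The offline experiments and the online run are independent and use the same initial distribution and policy.

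As in [1], we use the prediction form, in which $x(t)$ is estimated from $\mathcal I(t)$. With exact model knowledge, the mean square error is minimized by
$$x^*(t)=\mathbb E[x(t)\mid\mathcal I(t)].$$
For a desired accuracy $\alpha\in(0,1/2]$, the *problem size* is $N=M\rho/\alpha\ge2$.

## III. LIKELIHOOD BASED MHE SCHEME

In this section, we describe first the online estimator and then its training. Set
$$
\delta=\frac{\alpha^2}{10M(1+n\rho^2)},\qquad \Delta=\frac{\delta}{3(n+p)\rho}.
$$
Let $\mathbb G=\mathbb G_x\times\mathbb G_y$ be the coarsest uniform grid of $[-\rho,\rho]^{n+p}$ that contains the corners and has spacing at most $\Delta$. Partition $[-1,1]^m$ into $\lceil4\rho/\Delta\rceil^m$ equal cubes, and let $c(u)$ be the cube containing $u$.

A *table* $\theta$ assigns to each $z\in\mathbb G_x$ and each cube $c$ a probability vector $\theta(\cdot\mid z,c)$ on $\mathbb G$. The set $\Theta$ of tables is a product of simplices, whose Euclidean diameter we denote by $D$. For a probability vector $b$ on $\mathbb G_x$, define
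$$
\begin{aligned}
\pi_\theta(g\mid b,u)&=(1-\delta)\sum_{z\in\mathbb G_x}b(z)\,\theta(g\mid z,c(u))+\frac{\delta}{|\mathbb G|},\\
q_\theta(x,y\mid b,u)&=\sum_{(z,\eta)\in\mathbb G}\pi_\theta(z,\eta\mid b,u)\,\phi(x-z)\,\phi(y-\eta).
\end{aligned}\tag{2}
$$
The density $q_\theta$ is a mixture of squared exponential kernels. It models the next state jointly with the current output.

Given tables $\theta_0,\dots,\theta_{M-1}$, the online estimator starts from the uniform vector $b_0$ and computes
$$
\begin{aligned}
b_{t+1}(z)&\propto\sum_{\eta\in\mathbb G_y}\pi_{\theta_t}(z,\eta\mid b_t,u(t))\,\phi(y(t)-\eta),\\
\hat x(t)&=\sum_{z\in\mathbb G_x}z\,b_t(z).
\end{aligned}\tag{3}
$$
Its estimate of the conditional density of $x(t)$ is $b_t*\phi=\sum_z b_t(z)\phi(\cdot-z)$. At times beyond $M$, the recursion is applied to the most recent $M$ input/output pairs. Unlike in standard MHE, all optimization takes place offline.

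The tables are trained one after another. Once $\theta_0,\dots,\theta_{t-1}$ are fixed, $b_t$ is a known function of $\mathcal I(t)$, and we aim to maximize
$$
F_t(\theta)=\mathbb E\log q_\theta\big(x(t+1),y(t)\mid b_t,u(t)\big).\tag{4}
$$
This function is concave, since $q_\theta$ is affine in $\theta$. Its gradient is $\mathbb E\,\psi_\theta(x(t+1))$, where
$$\psi_\theta(x)=\nabla_\theta\log q_\theta(x,y(t)\mid b_t,u(t)).$$
The entries of $\psi_\theta(x)$ are nonnegative and sum to at most $\sum_{g\in\mathbb G}\phi((x,y(t))-g)/q_\theta$. By (2), therefore,
$$
\|\psi_\theta(x)\|\le B:=|\mathbb G|/\delta.\tag{5}
$$

The label $x(t+1)$ in (4) is not available. Following the idea of [17], we add further noise to $\tilde x(t+1)$ and extrapolate back to zero sensor noise. For $J\ge1$ and $j\in\mathbb I_{[0,J]}$, define
$$
a=2(1+r^2),\qquad \zeta_*=\frac{a-1}{a+1},\qquad \zeta_j=\frac{j}{3J},
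$$
$$
s_j=a\,\frac{1-\zeta_j}{1+\zeta_j},\qquad c_j=\prod_{i\ne j}\frac{\zeta_*-\zeta_i}{\zeta_j-\zeta_i}.
$$

**Lemma 1.** We have $s_j\ge1+r^2$, $\sum_j|c_j|\le17^J$, and
$$
\Big\|\phi-\sum_{j=0}^Jc_j\phi_{s_j}\Big\|_{L^1(\mathbb R^n)}\le E_J:=a(2a+2)^{n/2}e^{-J/a}.
$$

The proof is given in Appendix A. Choose the smallest $J\ge1$ with $E_J\le\delta/(2BD)$, and set
$$
K_0=\big\lceil(2\cdot17^JBD/\delta)^2\big\rceil,\qquad T=\big\lceil(BD/\delta)^2\big\rceil .
$$
Starting from any $\theta^1\in\Theta$, stage $t$ performs the following steps for $i\in\mathbb I_{[1,T]}$.

1. Take $K_0$ fresh experiments, draw an independent $\nu\sim\mathcal N(0,I_n)$ for each, and average
$$
\sum_{j=0}^Jc_j\,\psi_{\theta^i}\Big(\tilde x(t+1)+\sqrt{s_j-1-r^2}\;\nu\Big).\tag{6}
$$
2. Project this average onto the centered ball of radius $B$ to obtain $G^i$.
3. Let $\theta^{i+1}$ be the projection of $\theta^i+\gamma G^i$ onto $\Theta$, where $\gamma=D/(B\sqrt T)$.

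The stage returns $\theta_t=T^{-1}\sum_{i=1}^T\theta^i$.

Note the main difference from [1]. The regression inputs $b_t$ and $u(t)$ are known exactly, and the sensor noise affects only the label.

## IV. PERFORMANCE AND COMPLEXITY ANALYSIS

In this section, we compare the learned estimator with $x^*$, and hence with every model-based estimator that uses the same measurements.

**Definition 1.** A learned estimator is *$\alpha$-optimal* if, for all $t\in\mathbb I_{[1,M]}$,
$$
\mathbb E\|\hat x(t)-x(t)\|^2\le\mathbb E\|x^*(t)-x(t)\|^2+\alpha^2,
$$
where the expectation covers both phases. Equivalently, $\mathbb E\|\hat x(t)-x^*(t)\|^2\le\alpha^2$.

We also use the statistical query model [18], [19]. It describes methods that access the data through averages, such as moments and gradients.

**Definition 2.** A *statistical query (SQ) learner* with tolerance $\tau$ adaptively chooses measurable functions of an experiment with values in $[-1,1]$. For each function, it receives an arbitrary number within $\tau$ of its expectation. It has no other access to the data, but it may use randomness and unlimited computation.

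A tolerance $\tau$ corresponds to averaging about $\tau^{-2}$ experiments.

**Theorem 1.** Let Assumptions 1 and 2 hold. Then the scheme of Section III is $\alpha$-optimal and satisfies
$$
\mathbb E\,\mathrm{KL}\big(P_{x(t)\mid\mathcal I(t)}\,\big\|\,b_t*\phi\big)\le\alpha^2,\qquad t\in\mathbb I_{[1,M]}.\tag{7}
$$
Training takes at most $N^{C(1+r^2)}$ experiments and operations, and each online estimate takes at most $N^C$ operations. The same guarantees can be obtained from $N^C$ statistical queries of tolerance $N^{-C(1+r^2)}$.

Here, an operation is a real arithmetic operation, a comparison, an evaluation of an elementary function, or a Gaussian draw. The proof is given in Appendix B. Its key step is that the errors of the stages add up without being amplified. For this reason, no stability or detectability assumption is needed.

**Remark 1.** The guarantee applies to every later window that has the distribution of an experiment. For a stationary plant without inputs, or with independent and identically distributed inputs, it therefore holds at all times relative to the best estimator of horizon $M$. It is a mean square guarantee and does not imply the worst-case bound of [1].

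The exponent in Theorem 1 grows with $r$. For estimating the state, this is not caused by a lack of information.

**Proposition 1.** Let Assumptions 1 and 2 hold. With unlimited computation, an $\alpha$-optimal estimator can be learned from $N^C$ experiments, where $C$ does not depend on $r$.

The proof, a standard least squares argument, is given in Appendix C. We next show that efficient learners cannot extract this information. The result is unconditional for SQ learners. For general algorithms, it uses the following conjecture.

**Assumption 3 (noisy XOR conjecture).** Fix $k\ge30$, and let $\kappa$ be uniform in $\{\pm1\}^d$. A sample consists of a uniform tuple $\mathbf i\in\mathbb I_{[1,d]}^k$ and a sign with conditional mean $\frac12\chi_\kappa(\mathbf i)$, where $\chi_\kappa(\mathbf i)=\prod_j\kappa_{i_j}$. As $d\to\infty$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $\lfloor d^{k/4}\rfloor$ such samples, independent given $\kappa$, from samples with independent uniform signs.

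This is a weak form of a common conjecture, which asserts hardness up to nearly $d^{k/2}$ samples; compare [19], [20].

**Theorem 2.** Fix $r\ge30$. For every sufficiently large integer $d$ and $\rho=d^2$, there are a horizon $M\le\rho^{3/2}$ and a family of systems (1) with $n=p=1$, $m=0$, and continuous $f,h$, satisfying Assumptions 1 and 2, such that the following holds as $d\to\infty$.

(i) Every member satisfies $\mathbb E|x^*(M)-x(M)|^2\le1+o(1)$.

(ii) For every SQ learner making at most $\exp(\rho^{1/4}/4)$ queries of tolerance $\rho^{-r/25}$, there are a member and admissible answers for which
$$
\mathbb E|\hat x(M)-x(M)|^2\ge(1-o(1))\rho^2.\tag{8}
$$

(iii) Let Assumption 3 hold. Consider any learner that uses at most $\rho^{r/25}$ experiments and whose training and evaluation take a number of bit operations polynomial in $\rho$. Then (8) holds for some member.

The proof is given in Appendix D. The constant estimate $\hat x=0$ has mean square error at most $\rho^2+1$. Thus, (8) says that the learner gains essentially nothing from the data.

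The construction stores a bit in an oscillation of the state distribution. At each step, the process noise attenuates the bit by a factor $\lambda$, whereas the sensor sees it with strength of order at most $\lambda^{r^2/4}$. The plant can therefore accumulate a parity over about $r$ steps while revealing almost nothing about the intermediate values.

For fixed dimensions, let $e(r)$ be the infimum of all $e$ with the following property. For all problems of sufficiently large size $N$, some SQ learner with at most $N^e$ queries of tolerance $N^{-e}$ is $\alpha$-optimal for all systems satisfying Assumptions 1 and 2.

**Corollary 1.** We have $e(r)\le C(1+r^2)$ for all $r\ge0$, and $e(r)\ge r/75$ for $r\ge30$. Consequently, $e$ is bounded on a set of noise ratios if and only if that set is bounded.

We do not know the exact growth of $e(r)$. For the distributional guarantee (7), however, the quadratic exponent is optimal. This follows from a two-point argument of the type used in deconvolution [21], see Appendix E.

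**Proposition 2.** Fix $r\ge1$, and let $n=p=M=1$, $m=0$, and $\rho=1/\alpha$. For all sufficiently small $\alpha$, any learner whose density estimate satisfies the bound in (7) for all systems obeying Assumptions 1 and 2 needs at least $N^{r^2/9}$ experiments.

**Remark 2.** These are worst-case complexity results. The polynomial in Theorem 1 has a large degree, and we do not claim that the scheme is practical with the stated parameters. The systems in Theorem 2 oscillate rapidly, and we do not claim that they satisfy the detectability assumption of [1].

## V. APPLICATION TO A SCALAR SYSTEM

In this section, we show that regression on noisy states can fail even for $r=1$. Consider
$$
x(t+1)=\rho\sin(3x(t))+w(t),\qquad y(t)=\rho\sin(3x(t))+v(t),
$$
with $x(0)\sim\mathcal N(0,1)$ and $M=1$. Since $f=h$, this system is detectable in one step, and the estimate $y(0)$ of $x(1)$ has mean square error $2$. By Theorem 1 with $\alpha=1/2$, the proposed scheme reaches a root mean square error of at most $1.5$, at a cost polynomial in $\rho$.

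Now consider a regression of $\tilde x(1)$ on $\tilde x(0)$. Given $\tilde x(0)$, the state $x(0)$ has distribution $\mathcal N(\tilde x(0)/2,1/2)$. The exact regression function is therefore
$$
\mathbb E[\tilde x(1)\mid\tilde x(0)]=\rho\,e^{-9/4}\sin\big(3\tilde x(0)/2\big).
$$
Suppose that the scheme of [1] uses this function as its model, with a state constraint set containing $[-\rho,\rho]$. The last disturbance estimate in the window affects no output, so it is zero at the optimum. Hence $|\hat x(1)|\le0.106\rho$ for every choice of weights.

The root mean square of $f(x(0))$ is $\rho\sqrt{(1-e^{-18})/2}>0.707\rho$. The root mean square estimation error thus exceeds $0.6\rho$, even though the regression has no sampling error. This is consistent with [1], whose offset is of order $\rho$ here.

## VI. CONCLUSION

In this paper, we considered bounded nonlinear systems of fixed dimension with known Gaussian noise and representative offline experiments. A near-optimal moving horizon estimator can be learned in polynomial time whenever the offline sensor noise is at most a constant multiple of the process noise. As this ratio grows, the degree of the polynomial must grow for SQ learners and, under the noisy XOR conjecture, for all learners.

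Open problems include closing the gap between the exponents $r$ and $r^2$, treating unknown noise variances, and deciding whether quantitative smoothness and detectability remove the barrier.

## APPENDIX

### A. Proof of Lemma 1

Let $s(\zeta)=a(1-\zeta)/(1+\zeta)$, so that $s(\zeta_*)=1$ and $s(\zeta_j)=s_j$. Since $a\ge2$, we have $0\le\zeta_j\le1/3\le\zeta_*<1$. Hence $s_j\ge a/2=1+r^2$, and
$$
\sum_j|c_j|\le\sum_{j=0}^J\frac{(3J)^J}{j!\,(J-j)!}=\frac{(6J)^J}{J!}\le(6e)^J\le17^J.
$$

The map $s$ sends the unit disc to the right half-plane. Thus, $\phi_{s(\zeta)}(x)$ is analytic in the disc for every $x$, and
$$
\|\phi_{s(\zeta)}\|_{L^1}=\Big(\frac{|s(\zeta)|}{\operatorname{Re}s(\zeta)}\Big)^{n/2}=\Big(\frac{|1-\zeta^2|}{1-|\zeta|^2}\Big)^{n/2}.
$$
On the circle $|\zeta|=\varrho:=a/(a+1)$, this is at most $(2a+2)^{n/2}$.

The $c_j$ are Lagrange interpolation weights, so Hermite's remainder formula gives
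$$
\phi(x)-\sum_jc_j\phi_{s_j}(x)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=\varrho}\frac{\phi_{s(\zeta)}(x)}{\zeta-\zeta_*}\prod_{j=0}^J\frac{\zeta_*-\zeta_j}{\zeta-\zeta_j}\,d\zeta .
$$
Each factor of the product has modulus at most
$$\frac{\zeta_*-\zeta_j}{\varrho-\zeta_j}\le\frac{\zeta_*}{\varrho}=1-\frac1a.$$
Moreover, $\varrho/(\varrho-\zeta_*)=a$. Taking absolute values and integrating over $x$ proves the claim. ∎

### B. Proof of Theorem 1

For fixed tables, and with expectations taken over a fresh run, define $A_0=0$ and
$$
\begin{aligned}
A_t&=\mathbb E\,\mathrm{KL}\big(P_{x(t)\mid\mathcal I(t)}\,\|\,b_t*\phi\big)\quad(t\ge1),\\
\Lambda_t(\theta)&=\mathbb E\,\mathrm{KL}\big(P_{x(t+1),y(t)\mid\mathcal I(t),u(t)}\,\|\,q_\theta(\cdot\mid b_t,u(t))\big).
\end{aligned}
$$
All densities here are Gaussian mixtures with bounded centers, so their logarithms are integrable. In particular, $\Lambda_t+F_t$ does not depend on $\theta$.

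Under $q_{\theta_t}$, the conditional density of the state given $y(t)$ is $b_{t+1}*\phi$. The chain rule for relative entropy therefore yields
$$
A_{t+1}\le\Lambda_t(\theta_t).\tag{9}
$$

*Step 1: A good table exists.* We show that
$$
\min_{\theta\in\Theta}\Lambda_t(\theta)\le A_t+3\delta.\tag{10}
$$
Write $\Phi=(f,h)$. For $t\ge1$, let $\mu_z=\mathcal N(z,I_n)$. For $t=0$, let $\mu_z$ be the distribution of $x(0)$ for every $z$. Define
$$
q^*(\xi)=\sum_zb_t(z)\int\phi\big(\xi-\Phi(x,u(t))\big)\,\mu_z(dx).
$$

By Assumption 2, $u(t)$ and $x(t)$ are independent given $\mathcal I(t)$. For $t\ge1$, the true conditional law of $(x(t+1),y(t))$ and $q^*$ are thus the images of $P_{x(t)\mid\mathcal I(t)}$ and $b_t*\phi$ under the same Markov kernel. By the data processing inequality, their expected relative entropy is at most $A_t$. For $t=0$, the two laws coincide.

In each cube $c$ that meets $\mathbb U$, choose a point $u_c\in\mathbb U$. Let $\theta^\circ(\cdot\mid z,c)$ be the law of the grid point nearest to $\Phi(x,u_c)$ when $x\sim\mu_z$. On the other cubes, choose $\theta^\circ$ arbitrarily. For $u\in c\cap\mathbb U$, this grid point $g$ satisfies $\|g-\Phi(x,u)\|_\infty\le\Delta$. Hence
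$$
\log\frac{\phi(\xi-\Phi)}{\phi(\xi-g)}=\Big\langle\Phi-g,\ \xi-\frac{\Phi+g}2\Big\rangle\le\Delta\big(\|\xi\|_1+(n+p)\rho\big).
$$
Averaging the corresponding inequality between densities over $x$ and $z$ gives
$$
q^*(\xi)\le(1-\delta)^{-1}e^{\Delta(\|\xi\|_1+(n+p)\rho)}\,q_{\theta^\circ}(\xi\mid b_t,u(t)).
$$
For $\xi=(x(t+1),y(t))$, we have $\mathbb E\|\xi\|_1\le2(n+p)\rho$. Therefore,
$$\mathbb E\log(q^*/q_{\theta^\circ})\le2\delta+3(n+p)\rho\Delta=3\delta,$$
which proves (10).

*Step 2: The gradients are accurate.* Fix $\theta^i$, and condition on $\mathcal I(t+1)$ and $z=f(x(t),u(t))$. Then $\psi_{\theta^i}$ is a fixed function, and $x(t+1)\sim\mathcal N(z,I_n)$. The $j$th argument in (6) has distribution $\mathcal N(z,s_jI_n)$.

By Lemma 1 and (5), the expectation of (6) is within $BE_J$ of $\nabla F_t(\theta^i)$, and the norm of (6) is at most $17^JB$. Projection onto a ball containing $\nabla F_t(\theta^i)$ does not increase the error. Consequently,
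$$
\mathbb E\|G^i-\nabla F_t(\theta^i)\|\le BE_J+\frac{17^JB}{\sqrt{K_0}}\le\frac\delta D.\tag{11}
$$

*Step 3: Each stage is nearly optimal.* As in [22], every $\theta\in\Theta$ satisfies
$$
\|\theta^{i+1}-\theta\|^2\le\|\theta^i-\theta\|^2-2\gamma\langle G^i,\theta-\theta^i\rangle+\gamma^2B^2.
$$
Summing over $i$ gives $T^{-1}\sum_i\langle G^i,\theta-\theta^i\rangle\le DB/\sqrt T\le\delta$. By concavity and (11),
$$
\max_\Theta F_t-\mathbb E F_t(\theta_t)\le\delta+\frac DT\sum_{i=1}^T\mathbb E\|G^i-\nabla F_t(\theta^i)\|\le2\delta,
$$
conditionally on the earlier tables. With (9) and (10), we obtain $\mathbb EA_{t+1}\le\mathbb EA_t+5\delta$. Hence, for all $t\le M$,
$$
\mathbb EA_t\le5M\delta=\frac{\alpha^2}{2(1+n\rho^2)},\tag{12}
$$
which implies (7).

*Step 4: From densities to estimates.* By Hoeffding's lemma, the centered log moment generating function of $b_t*\phi$ at $\vartheta\in\mathbb R^n$ is at most $(1+n\rho^2)\|\vartheta\|^2/2$. The variational formula for relative entropy gives
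$$
\langle\vartheta,x^*(t)-\hat x(t)\rangle\le\mathrm{KL}\big(P_{x(t)\mid\mathcal I(t)}\,\|\,b_t*\phi\big)+\tfrac12(1+n\rho^2)\|\vartheta\|^2 .
$$
Optimizing over $\vartheta$ and using (12) yields
$$
\mathbb E\|\hat x(t)-x^*(t)\|^2\le2(1+n\rho^2)\,\mathbb EA_t\le\alpha^2.\tag{13}
$$

*Step 5: Complexity.* The quantities $1/\delta$, $B$, $D$, $T$, and the number $n_\Theta$ of table entries are at most $N^C$. Since $r\le\rho\le N$, we have $J\le C(1+r^2)\log N$. The number $MTK_0$ of experiments is therefore at most $N^{C(1+r^2)}$. Evaluating (3) and (6) and projecting onto simplices each take at most $N^C$ operations.

For the SQ version, average (6) over $\nu$, divide by $17^JB$, and query each coordinate with tolerance $\delta/(2\cdot17^JBD\sqrt{n_\Theta})$. The bound $\delta/D$ in (11) then holds for all admissible answers. This uses $MTn_\Theta\le N^C$ queries. ∎

### C. Proof of Proposition 1

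Use the grids for accuracy $\alpha/2$. Let $\Theta'\subset\Theta$ be a $(\delta/B)$-net with $\log|\Theta'|\le N^C$. By (5), $\Lambda_t$ is $B$-Lipschitz. Hence, by (9) and (10), some sequence of tables in $\Theta'$ satisfies $A_t\le4t\delta$ for all $t$. By (13), its estimator is $(\alpha/2)$-optimal.

For each $t$, select the sequence in $(\Theta')^M$ that minimizes the average of
$$\|\hat x(t)\|^2-2\langle\hat x(t),\tilde x(t)\rangle$$
over $K$ experiments. Since $\mathbb E[\tilde x(t)\mid\mathcal I(t)]=x^*(t)$, the expectation of this criterion is $\mathbb E\|\hat x(t)-x^*(t)\|^2-\mathbb E\|x^*(t)\|^2$.

Since $r\le\rho$, each centered summand is sub-Gaussian with parameter $C\rho^2$. The expected largest deviation of the averages from their means is thus at most
$$C\rho^2\sqrt{M\log(2|\Theta'|)/K}.$$
For $K=N^C$ with $C$ large enough, this is at most $\alpha^2/4$. The selected estimator then has excess mean square error at most $3\alpha^2/4$. ∎

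### D. Proofs of Theorem 2 and Corollary 1

*Step 1: A bit hidden from the sensor.* This step holds for all $r\ge1$ and $\omega>0$. A bit $H\in\{\pm1\}$ is *written* by drawing an offset $o$ from the density
$$
g_H(o)=\phi_{r^2}(o)\Big(1+H\sin\big(\omega(1+r^{-2})o\big)\Big).
$$
Gaussian conditioning shows that $\xi=o+w$ has the density
$$
\phi_{1+r^2}(\xi)\big(1+H\lambda\sin\omega\xi\big),\qquad\lambda=e^{-\omega^2(1+r^{-2})/2}\ge e^{-\omega^2}.\tag{14}
$$
The bit is *read* by drawing a sign $H'$ with conditional mean $\sin\omega\xi$. Given $H$, the joint density of $(\xi,H')$ is
$$
\tfrac12\phi_{1+r^2}(\xi)\Big[1+\tfrac\lambda2HH'+(H\lambda+H')\sin\omega\xi-\tfrac\lambda2HH'\cos2\omega\xi\Big].
$$

Now convolve with the sensor noise density $\phi_{r^2}$. The envelope becomes $\phi_{1+2r^2}$, and the amplitude of a sinusoid of frequency $\omega'$ is multiplied by $e^{-\omega'^2\varsigma^2/2}$, where
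$$\varsigma^2=\frac{r^2(1+r^2)}{1+2r^2}\ge\frac{r^2}2.$$
Given $H$, the law of $(\xi+\varepsilon,H')$ is therefore within total variation distance $2e^{-\omega^2r^2/4}$ of the product law
$$
\phi_{1+2r^2}(\cdot)\times\tfrac12\big(1+\tfrac\lambda2HH'\big).\tag{15}
$$

*Step 2: A randomized plant.* Throughout the rest of the proof, $r\ge30$ is fixed and $d$ is sufficiently large. Set
$$
k=\lfloor r\rfloor,\qquad\omega^2=\frac{\log d}k,\qquad\beta=(\lambda/2)^k,
$$
$$
L=\lceil10\beta^{-2}\log d\rceil,\qquad M=(k+1)L.
$$
By (14), $2^{-k}/d\le\beta\le2^{-k}$. Hence $M\le d^3=\rho^{3/2}$ and $L\beta^2\le11\log d$. Moreover, $e^{-\omega^2r^2/4}\le d^{-k/4}$.

For a sign $S$ and a phase $j\in\mathbb I_{[0,k]}$, define the center
$$\mu(S,j)=S\rho\Big(1-\frac j{k+1}\Big).$$
The initial state is $S\rho$ plus a standard Gaussian, with $S$ uniform. Given $\kappa\in\{\pm1\}^d$, the plant maps a state $x$ to a noise-free next state $z^+$ and a noise-free output $\eta$ as follows.

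1. It finds the center $\mu(S,j)$ nearest to $x$. If $j=0$, it sets $H'=S$. Otherwise, it reads $H'$ from $\xi=x-\mu(S,j)$.
2. If $j<k$, it draws $i$ uniformly from $\mathbb I_{[1,d]}$ and sets $\eta=id$. It writes $H=H'\kappa_i$ into an offset $o$ and sets $z^+=\mu(S,j+1)+o$, clipped to $[-\rho,\rho]$.
3. If $j=k$, it sets $\eta=H'\rho$ and $z^+=S\rho$.

With probability at least $1-e^{-d}$, all offsets, all process noise values, and the initial Gaussian are smaller in magnitude than $\rho/(4(k+1))$. On this event, no clipping occurs, $S$ is preserved, and the phase equals $t$ modulo $k+1$.

*Step 3: Continuous deterministic maps.* Write the above rule as $(z^+,\eta)=\Gamma(x,U)$, with $\Gamma$ Borel and $U$ uniform on $[0,1)$. For $\Delta_0>0$, let $\bar x=\Delta_0\lfloor x/\Delta_0\rfloor$ and define
$$
(f,h)(x)=\Gamma\big(\bar x,(x-\bar x)/\Delta_0\big).
$$

Let $x\sim\mathcal N(z,1)$, and consider the law of $(x+\varepsilon,f(x),h(x))$. We first replace $x+\varepsilon$ by $\bar x+\varepsilon$, then $(x-\bar x)/\Delta_0$ by an independent $U$, and finally $\bar x$ by $x$. Each replacement changes the law by $O(\Delta_0)$ in total variation, uniformly in $z$. Indeed, Gaussian densities are Lipschitz in $L^1$ under translations, and the law of $\Gamma(x,U)$ is Lipschitz in $x$ with respect to $\mathrm{TV}$, apart from finitely many jumps.

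For sufficiently small $\Delta_0$, the laws of the measurements and noise-free states of the two plants over the whole horizon thus differ by at most $e^{-d}$.

By Lusin's theorem, we can change $(f,h)$ on a set of Lebesgue measure at most $e^{-d}/M$ such that both maps become continuous and remain bounded by $\rho$. Each state has a density bounded by one, so this changes the law by at most a further $e^{-d}$. These maps define the member $\kappa$ of the family. Let $P_\kappa$ be the joint law of its experiment and of $Z=f(x(M-1))$.

*Step 4: An ideal law.* Define $Q_\kappa$ as follows.

- Draw a uniform sign $S$, and set $Z=S\rho$.
- Independently for each of $L$ blocks, draw a uniform tuple $\mathbf i\in\mathbb I_{[1,d]}^k$ and a sign $\ell$ with conditional mean $\beta S\chi_\kappa(\mathbf i)$. The outputs of the block are $(i_1d,\dots,i_kd,\ell\rho)$ plus standard Gaussian noise.
- Let $\tilde x(t)$ be the center for sign $S$ and phase $t$ modulo $k+1$, plus an independent Gaussian. Its variance is $1+r^2$ in phase zero and $1+2r^2$ otherwise.

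Let $Q_0$ be the same law with independent uniform signs $\ell$.

In the plant of Step 2, omit the clipping, always use the intended center, and replace each write/read operation by (15). Each reading then multiplies the bit by an independent sign of mean $\lambda/2$. There are $k$ readings per block, so the resulting law is $Q_\kappa$. Adding the errors gives
$$
\mathrm{TV}(P_\kappa,Q_\kappa)\le2Md^{-k/4}+3e^{-d}\le3d^{3-k/4}.\tag{16}
$$

Since $w(M-1)$ is independent of $Z$ and of all data available to the estimator,
$$\mathbb E|\hat x(M)-x(M)|^2=1+\mathbb E|\hat x(M)-Z|^2.$$
Clipping $\hat x(M)$ to $[-\rho,\rho]$ does not increase this error. We may therefore assume that the loss
$$
\mathcal L=\frac{|\hat x(M)-Z|^2}{4\rho^2}
$$
lies in $[0,1]$. Under $Q_0$, the outputs are independent of $S$, so every estimator satisfies
$$
\mathbb E_{Q_0}\mathcal L\ge1/4.\tag{17}
$$

*Step 5: Proof of (i).* Under $Q_\kappa$, rounding the outputs recovers all tuples and signs with probability at least $1-e^{-d}$. Given $S$, the products $\ell\chi_\kappa(\mathbf i)$ are independent signs with mean $\beta S$. By Hoeffding's inequality, their majority equals $S$ except with probability $e^{-L\beta^2/2}\le d^{-5}$.

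By (16), the estimate given by $\rho$ times this majority has mean square error at most
$$
1+4d^4\big(d^{-5}+e^{-d}+3d^{3-k/4}\big)=1+o(1),
$$
because $k\ge30$. The optimal estimate is at least as good.

*Step 6: Proof of (ii).* We use the correlation method for SQ lower bounds; compare [19]. On the space that includes $S$ and all pairs $(\mathbf i,\ell)$, the likelihood ratio is
$$
R_\kappa=\frac{dQ_\kappa}{dQ_0}=\prod_{\text{blocks}}\big(1+\beta S\ell\chi_\kappa(\mathbf i)\big).
$$
Hence
$$
\mathbb E_{Q_0}R_\kappa R_{\kappa'}=\Big(1+\beta^2\big(\langle\kappa,\kappa'\rangle/d\big)^k\Big)^L .
$$

Fix a function $\varphi$ with values in $[-1,1]$. Let $\mathcal A$ be the set of $\kappa$ with $\mathbb E_{Q_\kappa}\varphi-\mathbb E_{Q_0}\varphi>d^{-k/9}$, and suppose that $\pi=|\mathcal A|/2^d>0$. Averaging over $\mathcal A$ and applying the Cauchy–Schwarz inequality gives
$$
d^{-2k/9}\le\frac1{|\mathcal A|^2}\sum_{\kappa,\kappa'\in\mathcal A}\big(\mathbb E_{Q_0}R_\kappa R_{\kappa'}-1\big).
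$$
If $|\langle\kappa,\kappa'\rangle|\le d^{3/4}$, the summand is at most
$$\exp(11d^{-k/4}\log d)-1\le\tfrac12d^{-2k/9}.$$
By Hoeffding's inequality, the remaining pairs form a fraction of at most $2e^{-\sqrt d/2}/\pi$ of $\mathcal A^2$, and each of their summands is at most $d^{11}$. It follows that
$$\pi\le4d^{11+2k/9}e^{-\sqrt d/2}\le e^{-\sqrt d/3}.$$
Applying the same argument to $-\varphi$, we obtain
$$
|\mathbb E_{Q_\kappa}\varphi-\mathbb E_{Q_0}\varphi|\le d^{-k/9}\tag{18}
$$
for all but a fraction $2e^{-\sqrt d/3}$ of the vectors $\kappa$.

Fix the randomness of the learner, and answer each query by its expectation under $Q_0$. This determines at most $e^{\sqrt d/4}$ queries and an estimator, none of which depends on $\kappa$. For a fraction $1-o(1)$ of the vectors $\kappa$, inequality (18) holds for all these queries and for $\mathcal L$.

For such $\kappa$, the answers are admissible under $P_\kappa$, since by (16) their errors are at most
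$$
d^{-k/9}+6d^{3-k/4}\le d^{-k/10}\le\rho^{-r/25}.
$$
Moreover, (16)–(18) give $\mathbb E_{P_\kappa}\mathcal L\ge1/4-o(1)$.

For every $\kappa$, let the answer to a query be its expectation under $Q_0$ when this is admissible, and its exact expectation otherwise. Averaging over $\kappa$ and the randomness of the learner shows that (8) holds for some $\kappa$.

*Step 7: Proof of (iii).* Suppose that the learner uses $K\le\rho^{r/25}\le d^{k/10}$ experiments. Take $(K+1)L\le d^{k/4}$ samples from the testing problem in Assumption 3, and split them into $K+1$ groups of size $L$.

For each group, draw a uniform sign $S$. Multiply each label by $S$ and by an independent sign of mean $2\beta$. Then generate outputs and state measurements as in Step 4, which requires no knowledge of $\kappa$. This yields $K+1$ independent draws from $Q_\kappa$ or from $Q_0$, depending on the hypothesis. The learner reads only polynomially many digits, and these can be sampled in polynomial time with total variation error $o(1)$.

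Train on $K$ draws, evaluate on the last one, and accept with probability $\mathcal L$. By (17), the acceptance probability under $Q_0$ is at least $1/4$. By Assumption 3, its average under $Q_\kappa$ is at least $1/4-o(1)$. Finally, (16) gives
$$(K+1)\,\mathrm{TV}(P_\kappa,Q_\kappa)\le6d^{3-3k/20}=o(1).$$
The same lower bound therefore holds on average for the actual systems, and (8) holds for at least one of them. ∎

*Proof of Corollary 1.* The upper bound is part of Theorem 1. For the lower bound, take $\alpha=1/2$ in Theorem 2, so that $N\le\rho^3$. If $e<r/75$, then $N^{-e}\ge\rho^{-r/25}$ and $N^e\le\exp(\rho^{1/4}/4)$ for large $\rho$. Parts (i) and (ii) then exclude $\alpha$-optimality. In higher dimensions, append zero components to $f$ and $h$ and use the input zero. This adds only independent noise coordinates. ∎

### E. Proof of Proposition 2

Use Step 1 of Appendix D with $e^{-\omega^2}=20\alpha$. Consider two systems, indexed by $H=\pm1$, with $h=0$ and $x(0)\sim\mathcal N(0,\Delta_0^2)$. Let $f_H$ be the increasing map that transports this law to $g_H$, clipped to $[-\rho,\rho]$.

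Clipping has probability at most $2e^{-\rho^2/(2r^2)}$, which tends to zero faster than every power of $\alpha$. Replacing $\tilde x(0)$ by the independent variable $\varepsilon(0)$ changes the law of an experiment by $O(\Delta_0)$. For small $\alpha$ and $\Delta_0$, convolving (14) with $\phi_{r^2}$ thus shows that the laws of the two experiments have total variation distance at most $2(20\alpha)^{r^2/4}$.

In contrast, the two densities in (14) have total variation distance
$$
\lambda\int\phi_{1+r^2}(\xi)\,|\sin\omega\xi|\,d\xi\ge\frac\lambda2\big(1-e^{-2\omega^2(1+r^2)}\big)\ge9\alpha .
$$
After clipping, the two laws of $x(1)$ are therefore at distance at least $8\alpha$. Since $h=0$, they are also the conditional laws given $\mathcal I(1)$.

By Pinsker's inequality, a density estimate satisfying (7) has expected total variation error at most $\alpha$. By Markov's inequality, selecting the nearer of the two laws identifies $H$ with error probability at most $1/4$ under each hypothesis. The two laws of the $K$ offline experiments must then have total variation distance at least $1/2$. Hence
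$$
K\ge\tfrac14(20\alpha)^{-r^2/4}.
$$
Since $N=\alpha^{-2}$, this exceeds $N^{r^2/9}$ for all sufficiently small $\alpha$. ∎
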